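# The Price of Corruption in Generalized Linear Bandits with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized linear bandits with a known link function, reward corruption of total size $C$ adds $\widetilde O(dC)$ to the regret. We determine its cost when the link is unknown. We assume that the slope of the link lies in a known interval $[k,1]$, that decision sets are adversarial, and that the budget $C$ is known. For fixed $k<1$, noise of variance at most one, and dimension $\Omega_k(\log T)\le d\le T$, the minimax regret is
$$\widetilde\Theta\Big(\min\big\{T,\ d\sqrt T+dC+(dC^2T)^{1/3}\big\}\Big).$$
The last term persists without noise, so an additive corruption guarantee with polynomial dependence on $d$ is impossible. The algorithm attaining this rate takes time exponential in $d$. We also give an algorithm that runs in polynomial time on finite decision sets and needs only $C$ and a bound $V$ on the total variance of the heavy-tailed noise. With $W=\max\{1,C+\sqrt V\}$, its regret is $\widetilde O(d^2+dW+(dW^2T)^{1/3})$. When individual variances are not observed and $W\ge d$, this is minimax optimal up to logarithmic factors in the same range of dimensions.

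## 1 INTRODUCTION

In a generalized linear bandit [Filippi et al., 2010], a learner picks an action $\phi_t$ from a decision set $D_t\subset\mathbb R^d$ and observes
$$y_t=f(\langle\phi_t,\theta^*\rangle)+\xi_t+c_t ,$$
where $f$ is an increasing link, $\xi_t$ is noise of variance $\nu_t^2$, and $c_t$ is corruption. Yu et al. [2025] showed that their algorithm GAdaOFUL has regret $\widetilde O\big(d\sqrt{\sum_t\nu_t^2}+dC+d\big)$ when $\sum_t|c_t|\le C$. They single out the reliance on a correctly specified reward model as a main limitation, and suggest nonparametric models as a remedy.

Their algorithm points to a specific question. Its action rule maximizes $\langle\phi,\theta\rangle$ over a confidence set, and its analysis uses only upper and lower bounds on $f'$. The link itself enters only through the loss function. Does the guarantee survive if the learner knows the slope bounds but not the link? There are three obstacles.

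- **The link can absorb evidence.** A change in $\theta^*$ that moves many indices slightly can be cancelled by a change in $f$.
- **Optimism is expensive.** Resolving every uncertainty about a nonparametric link means overcoming the corruption budget at many places.
- **Random exploration is fragile.** An adversary who sees the action can corrupt only the rare exploratory rounds.

**Our Contributions.** The guarantee does not survive, and we identify what replaces it, with the correct dependence on $d$, $T$ and $C$. Under the assumptions of Section 2, with known budgets, we prove the following.

- **Lower bound.** For $k<1$ and $\Omega_k(\log T)\le d\le T$, corruption $C\ge1$ forces regret $\widetilde\Omega(\min\{T,(dC^2T)^{1/3}\})$, even without noise.
- **Matching upper bound.** For noise variance at most one, regret $\widetilde O(d\sqrt T+dC+(dC^2T)^{1/3})$ is attainable, in time exponential in $d$.
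- **Efficient algorithm.** Given only a total variance budget, regret $\widetilde O(d^2+dW+(dW^2T)^{1/3})$ is attainable, in polynomial time for finite decision sets.

Two tools give the sharp dependence on $d$. The first reduces any set of near-optimal actions to $\widetilde O(\sqrt d)$ representatives without estimating the link. The second is a forecaster whose discretization bias is controlled at individual actions, and not only on average.

**Table 1.** Regret up to logarithmic factors and powers of $1/k$. Here $V$ bounds $\sum_t\nu_t^2$.

| Method | Link | Decision sets | Noise | Regret |
|---|---|---|---|---|
| He et al. [2022] | identity | adversarial | sub-Gaussian | $d\sqrt T+dC$ |
| Yu et al. [2025] | known | arbitrary | observed $\nu_t$ | $d\sqrt V+dC+d$ |
| Kang et al. [2026] | unknown | i.i.d., known density | finite variance | $\sqrt T$ in $T$, for $C=0$ |
| Theorem 1 | unknown | adversarial | known $V$ | $d^2+dW+(dW^2T)^{1/3}$ |
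| Theorem 2 | unknown | adversarial | $\nu_t\le1$ | $d\sqrt T+dC+(dC^2T)^{1/3}$ |

## 2 PRELIMINARIES

**Notation.** We write $\|x\|_H^2=x^\top Hx$. The projection of $y$ onto $[-2Z,2Z]$ is $[y]_Z$. In upper bounds, $\widetilde O$ hides fixed powers of $1/k$ and $\log(T/\delta)$.

**Unknown Link.** Actions and $\theta^*$ lie in the unit ball of $\mathbb R^d$. The link $f:[-1,1]\to[-1,1]$ is differentiable with $0<k\le f'\le1$. The learner knows $k$, but neither $f$ nor $\theta^*$. Put $\mu(\phi)=f(\langle\phi,\theta^*\rangle)$.

**Heavy-Tailed Noise.** Given the past and the chosen action, $\xi_t$ has mean zero and variance $\nu_t^2$. Its law may depend on both, and $\nu_t$ is not revealed. We consider two models:

- the *variance-budget model*, where $\sum_t\nu_t^2\le V$ for a known $V$;
- the *unit-variance model*, where $\nu_t\le1$ for all $t$.

**Adversarial Corruption.** The adversary chooses $c_t$ after seeing $\phi_t$ and $\xi_t$, subject to $\sum_t|c_t|\le C$ for a known $C$.

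**Problem Setting.** The horizon $T\ge2$ is known. Each $D_t$ is nonempty and compact, and may depend on the past. The learner may randomize, and
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_{\phi\in D_t}\mu(\phi)-\mu(\phi_t)\Big].$$

## 3 THE THIN–FORECAST–AUDIT METHOD

The Thin–Forecast–Audit method (TFA) passes each decision set through levels of increasing accuracy, as in Auer [2002]. Every level has its own copies of two routines.

**Parameter selection.** Let $\iota=\lceil10^7k^{-4}\log(2T/\delta)\rceil$ and $\Lambda=\iota^{c_0}$, where $c_0$ is a large absolute constant. Let $R=\lceil\Lambda R_0\rceil$, where
$$\begin{aligned}
&\text{variance budget:}&&W=\max\{1,C+\sqrt V\},&&R_0=d^2+dW+(dW^2T)^{1/3};\\
&\text{unit variance:}&&W=C+\sqrt T,&&R_0=dW+(dC^2T)^{1/3}.
\end{aligned}$$
Since regret is at most $2T$, we assume $R\le T$. Level $\ell=0,\dots,L:=\lfloor\log_2(T/R)\rfloor$ uses
$$\varepsilon=\varepsilon_\ell=2^{-\ell},\quad n=\frac R\varepsilon,\quad A=\lceil\iota\sqrt d\rceil,\quad h=\frac\varepsilon A,\quad\tau_0^2=\frac{d\iota}n,\quad\lambda=T^{-4}.$$
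Both routines ignore all data after their $n$-th update. With high probability neither gets that far.

**Thinning.** This routine stores $\Sigma=\lambda I_d$ and $b=0$ initially, and sets $\hat\theta=\Sigma^{-1}b$. Given a set $S$ and a baseline $m\in\mathbb R$, it acts as follows.

1. If some $\phi,\phi'\in S$ have $\langle\phi-\phi',\hat\theta\rangle>\iota\varepsilon$, it requests this *wide* pair.
2. Otherwise it splits $S$ into at most $\iota A+1$ groups on which $\langle\cdot,\hat\theta\rangle$ varies by at most $h$, and picks a representative of each. If some $\phi$ and its representative $\phi'$ have $\|\phi-\phi'\|_{\Sigma^{-1}}>\tau_0$, it requests this *narrow* pair.
3. Otherwise it returns the groups.

For a requested pair, set
$$\alpha=\min\Big\{\frac{\tau_0}{\|\phi-\phi'\|_{\Sigma^{-1}}},\ \frac h{|\langle\phi-\phi',\hat\theta\rangle|}\Big\}<1,\qquad x=\alpha(\phi-\phi').$$
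Draw a uniform sign $\sigma$. Play $\phi$ if $\sigma=1$ and $\phi'$ otherwise. With $r=2\alpha\sigma([y]_W-m)$, add $xx^\top$ to $\Sigma$ and $rx$ to $b$.

**Forecasting.** The *labels* are the $M=2/h+1$ points of $h\mathbb Z\cap[-1,1]$. Each label $u$ has one open *bin* $j(u)$. A bin holds weighted actions $(\phi_i,\omega_i)$, called *entries*, and its *mass* is their total weight. When a bin has $N=\lceil n/M\rceil$ entries, it closes and an empty bin with the same label opens.

An update creates at most two entries, so at most $3M$ bins are ever used. Define
$$\psi(\phi,j)=(\phi,-\mathbf e_j)\in\mathbb R^{d+3M},\qquad\tau^2=(d+3M)\iota/n .$$
The routine stores $H=\lambda I_{d+3M}$, $G=\lambda I_d$ and its own vector $b=0$ initially.

For an action $\phi$, let $s(u)=\langle\psi(\phi,j(u)),H^{-1}b\rangle$, and choose a distribution $\pi$ on labels as follows.

- If $s(1)\ge0$, take the point mass at $1$.
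- Otherwise, if $s(-1)\le0$, take the point mass at $-1$.
- Otherwise $s$ changes sign. Take $\pi$ on two adjacent labels with $\sum_u\pi(u)s(u)=0$.

The *forecast* $v(\phi)$ is a label of probability at least $1/2$. Viewing $\pi$ as a distribution on open bins, put
$$p=\sum_j\pi_j\|\psi(\phi,j)\|^2_{H^{-1}},\quad q=\sum_j\frac{\pi_j}N\sum_{i\in j}\omega_i\|\phi-\phi_i\|_{G^{-1}}^2,\quad w=\min\Big\{1,\frac{\tau^2}p,\frac{\tau_0^2}q\Big\}.$$
Call $\phi$ *familiar* if $w=1$ and bin $j(v(\phi))$ has mass at least $N/100$.

To update at $(\phi,y)$, do the following for each $j$ in the support of $\pi$. With $\omega=w\pi_j$ and $\psi=\psi(\phi,j)$, set
$$H\mathrel{+}=\omega\psi\psi^\top,\quad b\mathrel{+}=\omega([y]_Z-v(\phi))\psi,\quad G\mathrel{+}=\frac\omega N\sum_{i\in j}\omega_i(\phi-\phi_i)(\phi-\phi_i)^\top,$$
and then add $(\phi,\omega)$ to bin $j$. TFA uses $Z=W$.

**Algorithm 1 (TFA, one round).** Start with $S=D_t$ and $m=0$. For $\ell=0,\dots,L$, perform the following steps. The round ends as soon as an action is played.

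1. *Thin.* Run thinning on $(S,m)$. If it requests a pair, play and update as above.
2. *Forecast.* If some representative is unfamiliar, play it and update the forecaster.
3. *Audit.* With probability $n/(8T)$, play a uniformly random representative and update the forecaster.
4. *Eliminate.* Let $v^*$ be the largest forecast of a representative. Keep in $S$ the groups whose representative has forecast at least $v^*-4\varepsilon$. Replace $m$ by the point of $[m-12\varepsilon,m+12\varepsilon]$ nearest to $v^*$.

If all levels are passed, play any action in $S$.

**TFA-Vote.** In the unit-variance model, keep $m=0$ throughout, retain Step 1, and put $\varepsilon_c=\sqrt{R/T}$.

At *coarse* levels, where $\varepsilon\ge\varepsilon_c$, the forecaster uses $Z=C+\sqrt n$ and Step 3 is omitted. In Step 4, each forecast $v(\phi)$ is replaced by the $\omega$-weighted mean of $[y]_{C+\sqrt N}$ over the entries of bin $j(v(\phi))$.

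At *fine* levels, where $\varepsilon<\varepsilon_c$, a vote replaces Steps 2–4. Each fine level keeps a probability distribution, initially uniform, on a $1/T$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3T)^d$. For an ordered pair $(\phi,\phi')$, a net point $\theta$ is *for* if $\langle\phi-\phi',\theta\rangle\ge14\varepsilon/k$, and *against* if $\langle\phi-\phi',\theta\rangle\le3\varepsilon$. Let $q_+$ and $q_-$ be the weights of the two sides. Say that $\phi$ *beats* $\phi'$ if $q_+>q_-$.

- Scan the representatives, replacing the current champion whenever the next one beats it. Then test the final champion against every representative. This consults at most $2(\iota A+1)$ pairs.
- With probability $n/(8T)$, audit a uniformly random consulted pair. Play $\phi$ or $\phi'$ according to a uniform sign $\sigma$, and set
$$X=2\sigma[y]_{2/\varepsilon}-8\varepsilon,\qquad\kappa=\varepsilon/144,\qquad q=\min\{q_+,q_-\}.$$
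If $q>0$, multiply the weights that are for by $1+\kappa Xq/q_+$, and those against by $1-\kappa Xq/q_-$. This preserves total weight.
- If there is no audit, delete the groups whose representative the champion beats, and go to the next level.

## 4 REGRET ANALYSIS

### 4.1 UPPER BOUNDS

**Theorem 1 (Variance budget).** *In the variance-budget model, let $W=\max\{1,C+\sqrt V\}$. With probability at least $1-\delta$, TFA satisfies*
$$\mathrm{Reg}(T)=\widetilde O\big(d^2+dW+(dW^2T)^{1/3}\big).$$
*For finite decision sets it uses $\mathrm{poly}(d,T,|D_t|)$ arithmetic operations in round $t$.*

**Theorem 2 (Unit variance).** *In the unit-variance model, with probability at least $1-\delta$, TFA-Vote satisfies*
$$\mathrm{Reg}(T)=\widetilde O\big(d\sqrt T+dC+(dC^2T)^{1/3}\big).$$

### 4.2 LOWER BOUND

**Theorem 3.** *Fix $k\in(0,1)$ and suppose $1+1620(1-k)^{-2}\log T\le d\le T$. There is $c_k>0$ such that, for every $Z\ge1$, every learner has worst-case expected regret at least*
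$$c_k\min\big\{T,\ dZ+(dZ^2T/\log T)^{1/3}\big\}$$
*in each of two cases: (i) no noise and $C=Z$; (ii) no corruption and variance budget $V=Z^2$. In the unit-variance model, the worst-case expected regret is also at least $c_k\min\{T,d\sqrt T\}$.*

Taking $\delta=1/T$ in the upper bounds gives the minimax rates.

**Corollary 4.** *For $k$ and $d$ as in Theorem 3, the minimax expected regret in the unit-variance model is, for every $C\ge0$,*
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+dC+(dC^2T)^{1/3}\}\big).$$
*In the variance-budget model it is $\widetilde\Theta(\min\{T,\ dW+(dW^2T)^{1/3}\})$, provided $W\ge d$, or $W\ge2$ and $T\ge d^5$.*

For $T\ge d^4$, the corruption that can be absorbed within regret $\widetilde O(d\sqrt T)$ therefore drops from about $\sqrt T$ with a known link to about $dT^{1/4}$ with an unknown one.

**Comparison with previous works.** The additive term $dC$ is necessary for linear rewards [Bogunovic et al., 2021]. It is attained for linear rewards or known links by He et al. [2022], Yu et al. [2025], Kim et al. [2026] and Tani and Futami [2026]. Ye et al. [2023] treat general classes, with corruption multiplied by an eluder dimension.

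Kang et al. [2026] and Dey et al. [2026] study unknown links with randomly drawn arms. Lattimore [2021] treats unknown convex ridge functions on a fixed convex set. We know of no published rate for corruption with an unknown link.

The closest earlier mechanism is that of Jia et al. [2024], who study variance-dependent regret for abstract classes. They hide one good action among many contexts, and they combine deterministic checks with random exploration. We use both ideas.

Our forecaster combines defensive forecasting [Vovk et al., 2005] with the inverse-link argument behind Isotron [Kalai and Sastry, 2009; Kakade et al., 2011]. Both routines use the second-order perceptron potential [Cesa-Bianchi et al., 2005] and uncertainty weighting [He et al., 2022].

### 4.3 PROOF SKETCH

**Lower bound.** Attach nearly orthogonal vectors to many slightly suboptimal actions. Raising one action by $\varepsilon$ moves the others by about $\varepsilon/\sqrt d$. If their indices are at least that far apart, the link can cancel all these movements. This gives about $\sqrt d/\varepsilon$ independent hiding places, spread over $1/\varepsilon$ phases. Checking them all costs $\sqrt d\,C/\varepsilon$, while missing the good one costs $\varepsilon^2T$. The two balance at $(dC^2T)^{1/3}$.

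**Upper bounds.** Each level ends $O(R/\varepsilon)$ rounds, at cost $O(\varepsilon/k)$ each. It remains to bound the rounds in which a level eliminates wrongly. Thinning leaves only $\widetilde O(\sqrt d)$ things to audit, so a wrong decision is audited with probability about $R/(\sqrt d\,\varepsilon T)$. The forecaster makes $\widetilde O(\sqrt d\,W^2/(R\varepsilon^2))$ audited errors. Wrong eliminations therefore cost $\widetilde O(dW^2T/R^2)$, which is at most $R$. For unit variance, voting at the fine levels removes the noise from this term.

## 5 CONCLUSIONS AND DISCUSSIONS

Slope bounds alone are not enough for an additive corruption guarantee. Without the link, the unit-variance minimax regret gains the term $(dC^2T)^{1/3}$, and up to logarithmic factors and powers of $1/k$ it gains nothing else. Several matters are not settled here.

- TFA-Vote takes time exponential in $d$. TFA with $V=T$ matches its rate when $C\ge\sqrt T$, but we give no efficient algorithm that matches it for all $C$.
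- The hard links are smooth, but their curvature grows with $T$. A fixed curvature bound may allow smaller regret, as may dimension $d=o(\log T)$.
- The budgets are assumed known, and the powers of $1/k$ and $\log T$ are not optimized. We report no experiments.

# Appendix

We write $a\lesssim b$ if $a\le\iota^cb$ for an absolute constant $c$ that does not depend on $c_0$. A quantity that is $\lesssim\Lambda^{-1/2}$ can thus be made smaller than any fixed power of $1/\iota$ by increasing $c_0$.

Each use of a concentration inequality fails with probability at most $\delta/T^2$. There are fewer than $T^2$ uses, and we work on the event that all succeed. The auxiliary Lemmas 7–10 are in Appendix D.

At a given level, put $\rho=h\sqrt n$. Since $\Lambda dW\le R\le T$ in both models,
$$h\ge\frac1T,\qquad N\ge\frac R{3A}\ge100,\qquad3M\le\frac n8,\qquad\tau_0^2\le\tau^2\lesssim\frac{d\varepsilon+\sqrt d}R,\qquad\tau\le\frac{k^2}{1000}.\tag{1}$$

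## A PROOF OF THEOREM 1

We first state the guarantees of the two routines.

**Lemma 5 (Thinning).** *Let $Q=500R^2/(\Lambda d^2)$. Suppose that the inputs $(S_t,m_t)$ at the thinning updates of a level satisfy*
$$\sum_t\sup_{\phi,\phi'\in S_t}|\mu(\phi)-\mu(\phi')|\le\frac{100R}k,\qquad\sum_t\sup_{\phi\in S_t}|\mu(\phi)-m_t|^2\le Q.\tag{2}$$
*Then there are fewer than $n/2$ updates. Whenever groups are returned, each action $\phi$ and its representative $\phi'$ satisfy $|\langle\phi-\phi',\theta^*\rangle|\le\varepsilon$.*

Call an action *misjudged* if it is familiar and $|\mu(\phi)-v(\phi)|>\varepsilon$.

**Lemma 6 (Forecasting).** *Suppose that $Z$ satisfies the hypothesis of Lemma 7 on the forecaster's update rounds. Put $U=\iota Z$ and $Y=\tau(U+\rho/k)$. Then:*

*(a) at most $n/2$ updates are at unfamiliar actions;*

*(b) at most $1152\,Y^2/(k\varepsilon)^2$ updates are at misjudged actions;*

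*(c) if $34\tau Y\le k\varepsilon$, no action is ever misjudged;*

*(d) $\|\theta^*\|_G\le(12Y+\rho)/k$ at all times.*

**Number of updates.** By Lemma 10, a level has at most $n/4+\iota<n/2$ audits. By Lemma 6(a), its forecaster therefore has fewer than $n$ updates.

**Faults.** A round is *faulty at level $\ell$* if it reaches Step 3 there with a misjudged representative. Let $F_\ell$ count these rounds. We claim that
$$\sum_\ell\varepsilon_\ell F_\ell\le R/36.\tag{3}$$

Suppose $F_\ell>0$. Lemma 6(c) and (1) give
$$\varepsilon\lesssim\tau Y\lesssim\frac{d\varepsilon+\sqrt d}R\Big(W+\sqrt{R\varepsilon/d}\Big).$$
The terms coming from $d\varepsilon$ total at most $\varepsilon(dW/R+\sqrt{d/R})\le2\varepsilon/\sqrt\Lambda$, so they can be absorbed on the left. Hence $R\varepsilon\lesssim\sqrt d\,W+\sqrt{R\varepsilon}$, which gives $R\varepsilon\lesssim\sqrt d\,W$. It follows that
$$d\varepsilon\lesssim\sqrt d,\qquad Y^2\lesssim\frac{\sqrt d\,W^2}R,\qquad1\lesssim\frac{\sqrt d\,W^2}{R\varepsilon^2}.$$

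A faulty round produces an update at a misjudged action with conditional probability at least $n/(8T(\iota A+1))$. Lemmas 10 and 6(b) now yield
$$\varepsilon F_\ell\lesssim\varepsilon\cdot\frac{\sqrt d\,T\varepsilon}R\cdot\frac{\sqrt d\,W^2}{R\varepsilon^2}=\frac{dW^2T}{R^2}\le\frac R{\Lambda^3}.$$
Since $L+1\le\iota$, this proves (3).

**Induction over levels.** We show that (2) holds at every level, together with the following invariant.

> If a round reaches level $\ell$ with no earlier fault, then $S$ contains an optimal action, and $|\mu(\phi)-m|\le12\varepsilon_\ell$ on $S$.

The invariant is clear at level $0$. Assume it at levels up to $\ell$.

Suppose a round has its first fault at $\ell'<\ell$. From level $\ell'$ on, $S$ only shrinks and $m$ moves by at most $24\varepsilon_{\ell'}$. So $\Delta_t:=\sup_S|\mu-m|$ is at most $36\varepsilon_{\ell'}$ at level $\ell$.

By (3), any $n$ rounds reaching level $\ell$ therefore have $\sum\Delta_t\le13R$ and $\sum\Delta_t^2\le468R\le Q$. The last inequality uses $R\ge\Lambda d^2$. This proves (2) at level $\ell$.

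If there is no fault up to and including level $\ell$, Lemma 5 shows that each action's mean is within $2\varepsilon$ of its representative's forecast. The optimal action then survives Step 4. Every survivor has mean within $6\varepsilon=12\varepsilon_{\ell+1}$ of $v^*$. Projecting $v^*$ onto an interval that contains these means does not increase the distances. This gives the invariant at level $\ell+1$.

**Regret.** A round ending at level $\ell$ costs at most $24\varepsilon_\ell$ if it has no earlier fault. If its first fault is at an earlier level $\ell'$, it costs at most $24\varepsilon_{\ell'}$. Fewer than $2n$ rounds end at each level, and $\varepsilon_{L+1}\le R/T$. Thus
$$\mathrm{Reg}(T)\le24\Big(2R(L+1)+\sum_\ell\varepsilon_\ell F_\ell+R\Big)=O(R\log T).$$
All matrices have dimension at most $2T$, and all searches range over actions, pairs of actions, labels or entries. This gives the running time. ∎

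### A.1 PROOF OF LEMMA 5

Index the updates by $t$, and let $(\phi,\phi')$ be the pair at update $t$. Write $r_t=e_t+\zeta_t$, where
$$e_t=\alpha_t(\mu(\phi)-\mu(\phi')),\qquad\zeta_t=2\alpha_t\sigma_t\eta_t+\alpha_t\sigma_t(\mu(\phi)+\mu(\phi')-2m_t),$$
and $\eta_t$ is the error of Lemma 7 with $Z=W$. The slope bounds give $e_t=\gamma_t\langle x_t,\theta^*\rangle$ with $\gamma_t\in[k,1]$.

**The errors are tame.** Whether (2) holds through update $t$ is determined before $\sigma_t$ is drawn, so we may stop the sequence before its first violation. Apply Lemma 7 to the first part of $\zeta_t$. Apply the maximal Hoeffding inequality for random signs to the second part, whose squared coefficients sum to at most $4Q$. Then $(\zeta_t)$ is $U$-tame, in the sense of Appendix D, with
$$U=2\iota(W+\sqrt Q)\lesssim\frac R{d\sqrt\Lambda}.$$
Since $\tau_0U/\rho=\sqrt{d\iota}\,UA/R\lesssim\Lambda^{-1/2}$, we have $\tau_0U\le\rho/100$. Since $\tau_0\sqrt n\ge1$, we also have $hU\le\rho^2/100$.

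**Potential.** Let $P=\|b\|_{\Sigma^{-1}}^2$ and $X=\|\theta^*\|_\Sigma$. Just before update $t$, put $\hat e_t=\langle x_t,\hat\theta\rangle$ and $l_t=\|x_t\|^2_{\Sigma^{-1}}$. The choice of $\alpha_t$ ensures $|\hat e_t|\le h$ and $l_t\le\tau_0^2$.

By the Sherman–Morrison formula, the update changes $P$ by
$$\frac{2r_t\hat e_t-\hat e_t^2+l_tr_t^2}{1+l_t}.$$
Sum over updates, using tameness with multipliers $\hat e_t/(h(1+l_t))$ and the bound $\sum e_t^2\le X^2$. At all times,
$$P+\tfrac12\sum\hat e_t^2\le2h\sum|e_t|+2\tau_0^2X^2+\rho^2/40.\tag{4}$$

**Accuracy.** We have $\langle\theta^*,b-\sum\zeta_tx_t\rangle\ge k(X^2-\lambda\|\theta^*\|^2)$ and $\lambda\|\theta^*\|^2\le\sqrt\lambda X$. Lemma 8 therefore gives
$$kX\le\sqrt P+3\tau_0U+\sqrt\lambda\le\sqrt P+\rho.$$
Since $\sum|e_t|\le\sqrt nX$, inequality (4) gives
$$\sqrt P\le\sqrt{2\rho X}+kX/4+\rho\le kX/2+2\rho/k+\rho.$$
Hence $X\le8\rho/k^2$. When groups are returned,
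$$|\langle\phi-\phi',\theta^*\rangle|\le\tau_0X\le8h\sqrt{d\iota}/k^2\le\varepsilon.$$

**Counting.** By Lemma 9, at most $n_1=12\cdot10^{-7}k^4n$ updates have $l_t=\tau_0^2$. They contribute at most $\sqrt{n_1}X\le hn/100$ to $\sum|e_t|$.

Each of the other $n_2$ updates comes from a wide pair and has $|\hat e_t|=h$ and $\alpha_t\le h/(\iota\varepsilon)$. By (2), these contribute at most $100hn/(\iota k)\le hn/100$.

Substituting into (4) gives $h^2n_2/2\le\rho^2/10$, so $n_2\le n/5$. The total is less than $n/2$. ∎

### A.2 PROOF OF LEMMA 6

**Part (a).** If $w<1$, then $wp=\tau^2$ or $wq=\tau_0^2$. These are the traces of $H^{-1}\Delta H$ and $G^{-1}\Delta G$ for the update. By Lemma 9, each case occurs at most $n/8$ times.

Every other unfamiliar update adds mass at least $1/2$ to a bin of mass below $N/100$. There are at most $3M(N/50+1)\le n/4$ such updates.

**A linear representation.** Extend $f$ to $\mathbb R$ with slope one outside $[-1,1]$, and let $g=f^{-1}$. Then $|g|\le3$ on $[-1,1]$. Let $u_j$ be the label of bin $j$, and set
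$$\Theta^*=\big(\theta^*,(g(u_j))_j\big),$$
with zero coordinates for unused bins. By (1), $\sqrt\lambda\|\Theta^*\|\le h$. For all $\phi$ and $j$,
$$\mu(\phi)-u_j=\gamma\,\langle\psi(\phi,j),\Theta^*\rangle\quad\text{for some }\gamma\in[k,1].\tag{5}$$

At update $t$, put
$$e_t=\mu(\phi_t)-v(\phi_t),\qquad\eta_t=[y_t]_Z-\mu(\phi_t),\qquad x_t=w_t\sum_j\pi_j\psi(\phi_t,j).$$
Then $b=\sum(e_t+\eta_t)x_t$ and $\|x_t\|^2_{H_{t-1}^{-1}}\le w_t\tau^2$. By Lemmas 7 and 8, the vector $\Xi=\sum\eta_tx_t$ satisfies $\|\Xi\|_{H^{-1}}\le3\tau U$.

Let $i$ be an entry created at update $t$, with feature $\psi_i$. Its label is within $h$ of $v(\phi_t)$. So (5) gives
$$e_t=\gamma_i\langle\psi_i,\Theta^*\rangle+o_i,\qquad\gamma_i\in[k,1],\quad|o_i|\le h.$$
Define $H'=\lambda I+\sum_i\omega_i\gamma_i\psi_i\psi_i^\top\succeq kH$. Then $\Theta^*=\Theta_1+\Theta_2$, where
$$H'\Theta_1=\lambda\Theta^*+b-\Xi,\qquad H'\Theta_2=-\sum_i\omega_io_i\psi_i.\tag{6}$$
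For every $z$ we have $\|H'^{-1}z\|_H\le\|z\|_{H^{-1}}/k$. Cauchy–Schwarz gives $\|\sum\omega_io_i\psi_i\|_{H^{-1}}\le\rho$. Therefore
$$\|\Theta_1\|_H\le(h+\|b\|_{H^{-1}}+3\tau U)/k,\qquad\|\Theta_2\|_H\le\rho/k.\tag{7}$$

**The vector $b$ stays small.** We show by induction that $\beta_t:=\|b_t\|_{H_t^{-1}}\le8Y$.

The choice of $\pi$ ensures $e_t\langle x_t,H_{t-1}^{-1}b_{t-1}\rangle\le0$. Indeed, the inner product vanishes in the interior case, and in the boundary cases we use $|\mu|\le1$. Hence
$$\beta_t^2\le2\sum_{s\le t}\eta_s\langle x_s,H_{s-1}^{-1}b_{s-1}\rangle+2\tau^2\sum_{s\le t}\eta_s^2+2\tau^2E^2,\qquad E^2=\sum_{s\le t}w_se_s^2 .$$

Apply tameness to the multipliers $\langle x_s,H_{s-1}^{-1}b_{s-1}\rangle/(8\tau Y)$, truncated to $[-1,1]$. By the induction hypothesis the truncation is inactive. So the first two terms total at most $18Y^2$.

By (7),
$$E\le\|\Theta^*\|_{H_t}+\rho\le(\beta_t+3\tau U+3\rho)/k.$$
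Since $\tau\le k/6$, this gives $\tau E\le\beta_t/6+3Y$. Thus $\beta_t^2\le54Y^2+\beta_t^2/9$, which closes the induction. Since $h\le Y$, we conclude that
$$\|\Theta_1\|_H\le12Y/k.\tag{8}$$

**Part (d).** In a bin of mass at most $N$, any numbers $z_i$ satisfy
$$\sum_{i<i'}\omega_i\omega_{i'}(z_i-z_{i'})^2\le N\sum_i\omega_iz_i^2.$$
Take $z_i=\langle\psi_i,\Theta\rangle$ and sum over bins. If $\theta$ denotes the first $d$ coordinates of $\Theta$, we get
$$\|\theta\|_G\le\|\Theta\|_H.\tag{9}$$
Part (d) follows from (7)–(9).

**The bias is small at familiar actions.** Suppose $\phi$ is familiar at some time. Let $j=j(v(\phi))$ at that time and $\psi=\psi(\phi,j)$. We show that, then and at every later time,
$$|\langle\psi,\Theta_2\rangle|\le\varepsilon/2.\tag{10}$$

Call the entries already in bin $j$ *old*. They have mass at least $N/100$. Since $\pi_j\ge1/2$, $w=1$ and $G$ only grows,
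$$\sum_{i\text{ old}}\omega_i\|\phi-\phi_i\|^2_{G^{-1}}\le2N\tau_0^2.\tag{11}$$
By the choice of its weight, each later entry $i'$ of the bin satisfies
$$\omega_{i'}\sum_{i\text{ old}}\omega_i\|\phi_{i'}-\phi_i\|_{G^{-1}}^2\le N\tau_0^2.$$
Averaging the squared triangle inequality over old entries gives $\omega_{i'}\|\phi-\phi_{i'}\|^2_{G^{-1}}\le600\tau_0^2$. The bin has at most $N$ entries. So if $\Omega\ge N/100$ is its current mass, Cauchy–Schwarz gives
$$\frac1\Omega\sum_{i\in j}\omega_i\|\phi-\phi_i\|_{G^{-1}}\le\sqrt{60200}\,\tau_0\le246\tau_0.\tag{12}$$

Now read coordinate $j$ of the second equation in (6). Its regularization term is at most $\sqrt\lambda\,\rho/k\le h\Omega$ in absolute value. Hence
$$\Big|\sum_{i\in j}\omega_i\gamma_i\langle\psi_i,\Theta_2\rangle\Big|\le2h\Omega.$$
For $i\in j$ we have $\psi-\psi_i=(\phi-\phi_i,0)$. Combining the last display with (7), (9) and (12),
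$$|\langle\psi,\Theta_2\rangle|\le\frac{2h}k+\frac{246\tau_0\rho}{k^2}\le\frac{248h\sqrt{d\iota}}{k^2}\le\frac\varepsilon2 .$$

**Parts (b) and (c).** By (5) and (10), a misjudged action satisfies $|\langle\psi,\Theta_1\rangle|>\varepsilon/2$, at that time and afterwards.

An update at such an action creates an entry with feature $\psi$ and weight at least $1/2$. This entry contributes more than $\varepsilon^2/8$ to the final value of $\|\Theta_1\|_H^2$. So (8) gives (b).

Familiarity also gives $\|\psi\|_{H^{-1}}\le\sqrt2\tau$. A misjudged action, whether played or not, therefore forces $\varepsilon/2<12\sqrt2\,\tau Y/k$. This proves (c). ∎

## B PROOF OF THEOREM 2

The choice of $R$ gives
$$dC\le R/\Lambda,\qquad\sqrt d\,C\le R\varepsilon_c/\Lambda,\qquad R\varepsilon_c^2=R^2/T\ge\Lambda^2d^2.\tag{13}$$

**Coarse levels make no errors.** The forecaster has at most $n$ updates, so $Z=C+\sqrt n$ is admissible in Lemma 6. All updates are at unfamiliar actions, so there are at most $n/2$. By (1), (13) and $\varepsilon\ge\varepsilon_c$,
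$$\Big(\frac{\tau U}\rho\Big)^2\lesssim\frac{d(d\varepsilon+\sqrt d)(C^2+R/\varepsilon)}{R^2\varepsilon}=\frac{d^2C^2}{R^2}+\frac{d^2}{R\varepsilon}+\frac{dC}R\cdot\frac{\sqrt d\,C}{R\varepsilon}+\frac{d^{3/2}}{R\varepsilon^2}\le\frac4{\Lambda^2}.$$
Hence $Y\le\rho/3$, and Lemma 6(d) gives $\|\theta^*\|_G\le5\rho/k$.

Let $\phi$ be familiar. By (11), the weighted mean of $\mu(\phi_i)$ over its bin differs from $\mu(\phi)$ by at most $\sqrt{200}\,\tau_0\cdot5\rho/k\le\varepsilon/2$.

Apply Lemma 7 to each bin, with the entry weights as multipliers and $Z=C+\sqrt N$. When the mass is at least $N/100$, noise and corruption change the weighted mean by at most
$$\frac{100\iota(C+\sqrt N)}N\lesssim\frac{\sqrt d\,C}R+\frac{d^{1/4}}{\sqrt R}\le\frac{2\varepsilon}\Lambda .$$
So every estimate used in Step 4 is accurate to within $\varepsilon$.

**Fine levels make few errors.** Let $\theta^\circ\in\mathcal N$ be nearest to $\theta^*$. For every pair, $|\langle\phi-\phi',\theta^\circ-\theta^*\rangle|\le2/T\le\varepsilon$.

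Call the verdict on a pair *wrong* if $\theta^\circ$ is for and $q_+\le q_-$, or if $\theta^\circ$ is against and $q_+>q_-$. Call a round *faulty* at the level if some consulted verdict is wrong, and let $F_\ell$ count these rounds.

Consider an audit in which $\theta^\circ$ takes a side. Its weight is multiplied by $1+\kappa a_tX_t'$, where $X_t'=X_t$ if it is for, $X_t'=-X_t$ if it is against, and $a_t\in[0,1]$. If the verdict is wrong, then $a_t=1$.

Let $X_t^\circ$ be the value of $X_t'$ without corruption, so that $|X_t'-X_t^\circ|\le2|c_t|$. The gap $\mu(\phi)-\mu(\phi')$ is at least $13\varepsilon$ if $\theta^\circ$ is for, and at most $4\varepsilon$ if it is against. Clipping biases the estimate of this gap by at most $\varepsilon$, by the bias bound in the proof of Lemma 7. Hence, conditionally on the audited pair and the past,
$$\mathbb EX_t^\circ\ge3\varepsilon,\qquad\mathbb E(X_t^\circ)^2\le144,\qquad\kappa|X_t^\circ|,\ \kappa|X_t'|\le1/9.$$

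The inequality $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$ now gives
$$\mathbb E(1+\kappa a_tX_t^\circ)^{-1}\le e^{-\kappa\varepsilon a_t}.$$
Apply Markov's inequality to the resulting supermartingale, and then restore the corruption. The logarithm of the weight of $\theta^\circ$ increases in total by at least
$$\kappa\varepsilon\sum a_t-\iota-4\kappa C.$$
This increase cannot exceed $\log|\mathcal N|$. So the number of audited wrong verdicts is $\lesssim d/\varepsilon^2+C/\varepsilon$.

A faulty round audits a wrong verdict with probability at least $n/(16T(\iota A+1))$. By Lemma 10, (13) and $\varepsilon<\varepsilon_c$,
$$\varepsilon F_\ell\lesssim\frac{d^{3/2}T}R+\frac{\sqrt d\,CT\varepsilon}R\le\frac{2R}\Lambda.$$
Thus $\sum_\ell\varepsilon_\ell F_\ell\le R/2$, where $F_\ell=0$ at coarse levels.

**Induction over levels.** The invariant is now the following.

> If a round reaches level $\ell$ with no earlier fault, then $S$ contains an optimal action, and every action in $S$ has regret at most $64\varepsilon_\ell/k$.

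It is clear at level $0$. Assume it up to level $\ell$. The first sum in (2) is then at most $(64/k)(R+R/2)\le100R/k$. The second is at most $T\le Q$. So Lemma 5 applies at level $\ell$.

At a coarse level, the elimination argument of Appendix A gives the invariant at level $\ell+1$.

At a fine level, a verdict that is not wrong has these consequences:

- if $\phi$ beats $\phi'$, then $\langle\phi-\phi',\theta^*\rangle>2\varepsilon$;
- if not, then $\langle\phi-\phi',\theta^*\rangle<15\varepsilon/k$.

In a round without a fault, the champion's index $\langle\cdot,\theta^*\rangle$ therefore only increases during the scan. It ends within $15\varepsilon/k$ of the best representative's index.

The optimal action's representative is within $\varepsilon$ of the largest index, so it is not beaten. Every surviving action has index within $30\varepsilon/k+2\varepsilon\le64\varepsilon_{\ell+1}/k$ of the largest. This proves the invariant at level $\ell+1$.

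Fewer than $2n$ rounds end at each level. Summing as in Appendix A gives $\mathrm{Reg}(T)=O(k^{-1}R\log T)$. ∎

## C PROOF OF THEOREM 3

The symbols $R,A,\varepsilon,m,\gamma$ are redefined in this appendix.

**Nearly orthogonal vectors.** Let $\gamma=\sqrt{5\log T/(d-1)}$ and $A=\lfloor(1-k)/(18\gamma)\rfloor$. The assumption on $d$ gives $1\le A\le\sqrt T$ and $A^2=\Omega_k(d/\log T)$. Put
$$R=\min\{T,(A^2Z^2T)^{1/3}\},\quad P=\big\lfloor\sqrt{T/R}\big\rfloor,\quad\varepsilon=\frac1{6P},\quad m=\Big\lfloor\frac R{4A}\Big\rfloor.$$
There are $AP\le T$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $\gamma$ in absolute value. Indeed, normalized random sign vectors fail with probability at most $T^2e^{-(d-1)\gamma^2/2}<1$. Lattimore et al. [2020] use such families for misspecified linear bandits.

**Decision sets.** There are $P$ phases of $\lfloor T/P\rfloor$ rounds. Any remaining rounds offer only the zero action. Phase $b$ offers the *safe* action $(3\varepsilon b,0)$ and $A$ *risky* actions
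$$\big(3\varepsilon b-\varepsilon-a\varepsilon/A,\ 3\varepsilon u_{b,a}\big),\qquad a=1,\dots,A,$$
where the $u_{b,a}$ are the vectors above. All actions lie in the unit ball. We index the risky actions by a single letter.

**Null instance.** Take $\theta_0=(1/2,0)$ and $f_0(z)=sz$ with $s=(1+k)/2$. There is no noise or corruption. Each risky action has regret between $\varepsilon/4$ and $\varepsilon$.

Let $z_i$ be the index of risky action $i$ under $\theta_0$. The indices of any two distinct actions differ by at least $\varepsilon/(2A)$.

**Alternative $j$.** Take $\theta_j=(1/2,u_j/2)$. This shifts the index of risky action $i$ by $\frac32\varepsilon\langle u_i,u_j\rangle$ and leaves the safe actions unchanged.

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $\chi(0)=1$ and $|\chi'|\le3$. Define
$$g_j(z)=z+\sum_{i\ne j}\tfrac32\varepsilon\langle u_i,u_j\rangle\,\chi\big(2A(z-z_i)/\varepsilon\big),\qquad f_j=s\,g_j^{-1}.$$
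The bumps have disjoint supports, so $|g_j'-1|\le9\gamma A\le(1-k)/2$. Hence
$$\max\{k,1/3\}\le\frac{1+k}{3-k}\le f_j'\le1.$$
Since $g_j$ fixes $\pm1$, the link $f_j$ is admissible.

Every action other than $j$ has exactly its null mean. Action $j$ exceeds the safe action of its phase by between $\varepsilon/2$ and $\varepsilon$ in index, and hence by between $\varepsilon/6$ and $\varepsilon$ in mean. So its mean exceeds its null mean by some $\Gamma\in(0,2\varepsilon]$.

**Hiding the first $m$ plays.** Since $P\ge\frac12\sqrt{T/R}$,
$$m\Gamma\le\frac R{12AP}\le\frac Z6.\tag{14}$$

In case (i), the adversary subtracts $\Gamma$ from the first $m$ rewards of action $j$. By (14), this respects the budget.

In case (ii), if $m\ge1$, these $m$ plays receive independent noise. It equals $(2m-1)\Gamma$ with probability $1/(2m)$, and $-\Gamma$ otherwise. It has mean zero and total variance at most $2m^2\Gamma^2\le V$. All $m$ values equal $-\Gamma$ with probability at least $1/2$.

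In both cases there is an event of probability at least $1/2$, independent of the learner's randomness, on which the run agrees with the null run until action $j$ is chosen for the $(m+1)$-th time.

**Two possibilities.** Suppose that under the null, every risky action is played more than $m$ times with probability at least $1/2$. Then the expected null regret is at least
$$AP\cdot\frac12(m+1)\frac\varepsilon4\ge\frac R{192}.$$

Otherwise, some $j$ is played at most $m$ times with null probability at least $1/2$. Under alternative $j$ the same happens with probability at least $1/4$. Since $m\le R/4\le T/(4P)$, the expected regret under that alternative is at least
$$\frac14\Big(\Big\lfloor\frac TP\Big\rfloor-m\Big)\frac\varepsilon6\ge\frac T{576P^2}\ge\frac R{576}.$$
This proves the cube-root term in both cases.

**The linear terms.** For case (i), repeat the argument with $P=1$, $A=d-1$, orthonormal vectors $u_i$, and $R=\min\{T,AZ\}$. All bumps vanish and (14) still holds. The regret is at least $\min\{T,(d-1)Z\}/576$.

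For case (ii), we use Theorem 24.2 of Lattimore and Szepesvári [2020]. It states that for $d\le2T$, the unit ball as decision set, and standard Gaussian noise, every learner has expected regret at least $d\sqrt T/(16\sqrt3)$ on some linear instance with $\|\theta\|^2=d^2/(48T)$.

Scale the rewards by $\min\{\sqrt{V/T},\sqrt T/d\}$. This gives admissible instances with the identity link and regret at least $\min\{d\sqrt V,T\}/(16\sqrt3)$. Taking $V=T$ gives the unit-variance claim.

Finally, the larger of two lower bounds is at least their average. ∎

## D AUXILIARY LEMMAS

Call a random sequence $(\zeta_t)$ *$U$-tame* if the following holds for each sequence of multipliers $a_t\in[-1,1]$, with $a_t$ determined before the randomness of $\zeta_t$ is drawn. With high probability, in the sense fixed at the start of the appendix,
$$\max_t\Big|\sum_{s\le t}a_s\zeta_s\Big|\le U\qquad\text{and}\qquad\sum_t\zeta_t^2\le U^2.$$
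Put $l=\log(3T^2/\delta)$, so that $7l\le\iota$.

**Lemma 7.** *Let $\mathcal T$ be a set of rounds whose membership is decided before the noise is drawn. Suppose that $Z\ge1$ and that $C+(\sum_{t\in\mathcal T}\nu_t^2)^{1/2}\le Z$ always holds. Then $\eta_t=[y_t]_Z-\mu(\phi_t)$, for $t\in\mathcal T$, is $\iota Z$-tame.*

*Proof.* Let $\xi_t'=[\mu(\phi_t)+\xi_t]_Z-\mu(\phi_t)$. Then $|\eta_t-\xi_t'|\le|c_t|$ and $|\xi_t'|\le3Z$. Also, $\xi_t'$ lies between $0$ and $\xi_t$, and equals $\xi_t$ when $|\xi_t|\le Z$. Its conditional mean is therefore at most $\nu_t^2/Z$ in absolute value. Bias and corruption together contribute at most $Z$ to any partial sum.

Freedman's inequality [Freedman, 1975] states that a martingale with increments at most $B$ in absolute value and total conditional variance at most $v$ stays within $\sqrt{2vl}+2Bl/3$ with probability at least $1-2e^{-l}$. Taking $B=6Z$ and $v=Z^2$ bounds all partial sums by $7Zl$.

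Lemma 10, applied to $\xi_t'^2/(9Z^2)$, gives $\sum\xi_t'^2\le2Z^2+9Z^2l$. Hence $(\sum\eta_t^2)^{1/2}\le7Zl$. ∎

The next lemma uses the induction of Dani et al. [2008].

**Lemma 8.** *Let $(\zeta_t)$ be $U$-tame and let $H_t\succeq H_{t-1}\succ0$. Suppose that $x_t$ and $H_{t-1}$ are determined before the randomness of $\zeta_t$, and that $\|x_t\|_{H_{t-1}^{-1}}\le\tau$. Then, with high probability, $\Xi_t=\sum_{s\le t}\zeta_sx_s$ satisfies $\|\Xi_t\|_{H_t^{-1}}\le3\tau U$ for all $t$.*

*Proof.* Expanding the square and summing gives
$$\|\Xi_t\|_{H_t^{-1}}^2\le2\sum_{s\le t}\zeta_s\langle x_s,H_{s-1}^{-1}\Xi_{s-1}\rangle+\tau^2\sum_{s\le t}\zeta_s^2.$$
Use the multipliers $\langle x_s,H_{s-1}^{-1}\Xi_{s-1}\rangle/(3\tau^2U)$, truncated to $[-1,1]$. By induction the truncation is inactive, and the right side is at most $7\tau^2U^2$. ∎

**Lemma 9.** *Let a $D\times D$ matrix $H$ start at $\lambda I$ and receive at most $T$ positive semidefinite increments $\Delta$, each of trace at most $4$. If $D\iota\le n$, then at most $12\cdot10^{-7}k^4n$ increments satisfy $\operatorname{tr}(H^{-1}\Delta)\ge D\iota/n$, where $H$ is the matrix before the increment.*

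*Proof.* Each such increment raises $\log\det H$ by at least $\log(1+D\iota/n)\ge D\iota/(2n)$. The total increase is at most $D\log(1+4T/\lambda)\le6D\log(2T)$. ∎

**Lemma 10.** *Let $X_t\in[0,1]$ be adapted, with conditional means $p_t$. Each of the bounds $\sum X_t\le2\sum p_t+l$ and $\sum p_t\le2\sum X_t+2l$ holds with probability at least $1-e^{-l}$.*

*Proof.* Both $\exp(\sum(X_t-2p_t))$ and $\exp(\sum(p_t/2-X_t))$ are supermartingales. Apply Markov's inequality. ∎
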